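# The Winner Set of the PASS Spectrum Auction Is as Private as a Two-Bidder Auction

Claude

*Autonomous unpublished manuscript*

***Abstract*—PASS, the spectrum auction of Zhu and Shin, allocates one channel by repeatedly drawing a bidder with probability proportional to a bid-dependent weight and discarding the bidders in conflict with it. Its known privacy guarantee is approximate. We ask what the unordered set of winners really reveals about one bid. On every public conflict graph, we show that this set can be simulated exactly from a single two-bidder auction, held against a random opponent whose weight is independent of that bid. Hence, if a bid changes its weight by a factor of at most $e^\eta$, the winner set is purely $\eta$-differentially private, with no change to the mechanism. We also obtain the exact worst-case $(\varepsilon,\delta)$ curve over all graphs and weights. Among downward-closed interference constraints, only conflict graphs admit this simulation for all weights. Finally, in the worst case over graphs and weights, disclosing the critical prices of $q$ other bidders raises the leakage to exactly $(2q+1)\eta$, and publishing a first-fit assignment of $k$ channels raises it to exactly $(2^k-1)\eta$.**

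## I. Introduction

A spectrum auction cannot hide its winners, because they go on to transmit. Spatial reuse also makes the winner set a large object. A bidder who wins displaces its neighbors, which frees their neighbors, and so on. One bid can therefore leave traces across the whole market.

Zhu and Shin [17] proposed two private auctions for this setting. The first applies the exponential mechanism once, to all feasible allocations. It is purely private but computationally hard. The second, PASS, applies the exponential mechanism once per winner. If a bid moves its log-weight by at most $\eta$, their Theorem 8 gives
$$\big((e-1)\ln(e/\delta)\,\eta,\ \delta\big)\text{-differential privacy},\qquad \delta\le 1/2. \tag{1}$$
Their experiments, however, measure the largest log-likelihood ratio of any outcome. This quantity is not bounded by (1), yet they find it small.

There are two difficulties in explaining this. First, the ordered list of winners does have unbounded leakage as the market grows, so no analysis that also covers the order can succeed. Second, the probability of an unordered set is a sum over as many as factorially many orders.

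In this paper, we determine how that sum depends on one bid. Our contributions are these.

- For one channel and any conflict graph, the winner set can be simulated from one two-bidder auction (Theorem 1).
- The winner set of PASS is therefore $(\eta,0)$-private. We find the exact worst-case privacy curve over graphs and weights, and obtain for repeated auctions the Rényi bound of one exponential mechanism per auction (Theorems 2 and 3).
- We find the exact worst-case leakage under cumulative interference, disclosed critical prices, and first-fit channel assignment (Theorems 4–6). Each can exceed $\eta$, so the simulation does not extend to them.

Section II discusses earlier work and Section III sets up the model. Section IV proves the simulation, and Section V studies its limits. Section VI evaluates the bounds, and Section VII concludes.

## II. Related Work

McSherry and Talwar [14] introduced the exponential mechanism. Huang and Kannan [11] made it exactly truthful, and Zhu *et al.* [16] used it to price spectrum.

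Gupta *et al.* [9] analyzed greedy algorithms built from repeated exponential mechanisms, and (1) has the form of their bound. Bounds of this form remain in use [15]. Ghazi *et al.* [8] showed that the repeated mechanism satisfies one of the two inequalities of pure privacy but can fail the other. They recovered pure privacy by subsampling the input. We leave the algorithm unchanged and obtain its whole worst-case privacy curve.

Kairouz *et al.* [12] analyzed private mechanisms by simulating them from randomized response. Durfee and Rogers [6], Dong *et al.* [5], and Cesar and Rogers [3] showed that a single exponential mechanism composes better than a general purely private one. Our two-bidder auction is the generalized randomized response of [5], and its privacy properties are known. The new step, to our knowledge, is the reduction of an entire greedy run to one such experiment.

The allocation rule of PASS is random sequential adsorption on a graph. Lemma 2 is modeled on the hierarchies of rate equations used for that process [7]. The change of variables in Lemma 3 is a randomness alignment in the sense of Ding *et al.* [4]. Binomial trees and the size bound for first-fit witnesses are classical; see [1].

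## III. Problem Formulation

### A. Model

There is a public conflict graph on a set $\mathcal N$ of $n$ bidders. Let $\Gamma[j]$ consist of $j$ and its neighbors. Bidder $j$ submits $b_j\in[b_{\min},b_{\max}]$ and receives weight $w_j=w_j(b_j)>0$. The weight functions are public and nondecreasing, and satisfy
$$w_j(b_{\max})\le e^\eta\, w_j(b_{\min})$$
for a given $\eta>0$. Different bidders may have different ranges. If all weights lie in $[1,e^\eta]$, we say that they have a *common range*.

The *greedy auction* draws a remaining bidder with probability proportional to its weight, declares it a winner, and removes it and its neighbors. It repeats until nobody remains, and publishes the unordered winner set $W$.

PASS [17, Algorithm 2] is such an auction. Two bidders are adjacent when their bundles $r_i,r_j$ of virtual channels intersect, and
$$w_j(b)=\exp\big(\varepsilon'\phi_j(b)/\sqrt{|r_j|}\big).$$
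The virtual bid $\phi_j$ has a range of length $\Delta$, so we may take $\eta=\varepsilon'\Delta$. A bidder with an empty bundle always wins and may be given any constant weight. The payments in [17] are deterministic functions of the bids, and our guarantees for $W$ do not cover them.

We use the standard description by exponential clocks. Let $T_j=Z_j/w_j$, where the $Z_j$ are independent exponentials of mean one. Serve the bidders in increasing order of $T_j$, and accept each one that has no accepted neighbor. By memorylessness, this produces $W$ with the correct law. Ties have probability zero and are ignored.

### B. Solution Concepts

Let $P,P'$ be the laws of the published output under two bid profiles that differ only for one bidder, denoted $v$.

**Definition 1 (Privacy and Leakage).** The output is *$(\varepsilon,\delta)$-private* if $P'(E)\le e^\varepsilon P(E)+\delta$ for all such pairs and all events $E$. Its *leakage* is the least $\varepsilon$ for which this holds with $\delta=0$. The *worst-case leakage* is the supremum over all admissible weight functions.

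For finite outputs, the leakage is the maximum over such pairs of the quantity in [17, Definition 7].

**Definition 2 (Duel).** In a *duel* against weight $\rho\ge0$, a bidder of weight $w$ wins with probability $w/(w+\rho)$ and otherwise loses.

For $\rho>0$, a duel is the greedy auction on a single edge.

For convex $f$ with $f(1)=0$, the $f$-divergence is $\sum_oP(o)f(P'(o)/P(o))$. It cannot increase under randomized post-processing. The Rényi divergence of order $\alpha>1$ is
$$D_\alpha=\frac1{\alpha-1}\ln\sum_oP'(o)^\alpha P(o)^{1-\alpha}.$$

## IV. Reduction to a Two-Bidder Auction

### A. Rationale

Consider the path $v-1-2-3$, where $v$ has weight $w$ and the others have weight one. Direct calculation gives
$$\Pr[W=\{v,2\}]=\frac13+\frac16\cdot\frac{w}{w+3},\qquad \Pr[W=\{v,3\}]=\frac12\cdot\frac{w}{w+1},$$
$$\Pr[W=\{1,3\}]=\frac12\cdot\frac{1}{w+1}+\frac16\cdot\frac{3}{w+3}.$$
It is as if $v$ fought one duel against weight $0$, $1$ or $3$, chosen with probability $1/3$, $1/2$ or $1/6$.

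The positive coefficients are what make this reading possible. The ordered outcome "3, then 1" has probability $\frac1{2(w+1)}-\frac1{2(w+3)}$ and has no such reading. We show that all negative coefficients disappear when the orders are summed.

### B. Details

We begin with an integral formula.

**Lemma 1.** *For every maximal independent set $S$,*
$$\Pr[W=S]=\Big(\prod_{u\in S}w_u\Big)\int_{\mathbb R_+^S}\exp\Big(-\sum_{j\in\mathcal N}w_j\min_{u\in\Gamma[j]\cap S}x_u\Big)dx. \tag{2}$$

*Proof.* Induction along the serving order shows that $W=S$ exactly when every $j\notin S$ has an earlier neighbor in $S$. Condition on $T_u=x_u$ for $u\in S$. These requirements become independent, with probabilities $\exp(-w_j\min_{\Gamma[j]\cap S}x)$. Multiply by the density of the clocks in $S$, and note that $\Gamma[u]\cap S=\{u\}$ for $u\in S$. □

The next lemma supplies the positivity. Let $S$ be a finite set, let $(H_j)$ be a finite family of nonempty subsets of $S$, and let $c_j>0$. Put
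$$L(x)=\sum_jc_j\min_{u\in H_j}x_u,\qquad c(B)=\sum_{j:\,H_j\subseteq B}c_j .$$

**Lemma 2.** *Let $\emptyset\ne A\subseteq S$, and suppose that $\{u\}$ is one of the $H_j$ for every $u\in S\setminus A$. For a $\sigma$-finite measure $\nu$ on $\mathbb R_+^A$ and $t\ge0$, define*
$$F(t)=\int_{\mathbb R_+^A}\int_{\mathbb R_+^{S\setminus A}}e^{-L(z+t\mathbf 1,\;y)}\,dy\,\nu(dz). \tag{3}$$
*If $F(0)<\infty$, then $F(t)=\sum_{A\subseteq B\subseteq S}a_Be^{-c(B)t}$ with all $a_B\ge0$.*

*Proof.* We use induction on $|S\setminus A|$, for all $\nu$ at once. If $A=S$, then $F(t)=F(0)e^{-c(S)t}$.

Otherwise, let $J$ index the sets $H_j$ that meet both $A$ and $S\setminus A$. For fixed $z,y$, the function $s\mapsto L(z+s\mathbf 1,y)$ is piecewise linear. Its right derivative is $c(A)+\sum_{j\in J}c_j\chi_j(s)$, where
$$\chi_j(s)=\mathbb 1\Big[s+\min_{H_j\cap A}z<\min_{H_j\setminus A}y\Big].$$
Let $G_j(s)$ be the integral defining $F(s)$, with the extra factor $\chi_j(s)$. Tonelli's theorem gives
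$$F(0)-F(t)=\int_0^t\Big(c(A)F(s)+\sum_{j\in J}c_jG_j(s)\Big)ds. \tag{4}$$

When $\chi_j(s)=1$, we have $y_u>s$ for all $u\in H_j\setminus A$. Substitute $y_u=s+z_u$ for these $u$. The condition $\chi_j(s)=1$ becomes
$$\min_{H_j\cap A}z<\min_{H_j\setminus A}z,$$
which does not involve $s$. Thus $G_j$ has the form (3) for the larger set $A\cup H_j$. Its measure is the product of $\nu$ and Lebesgue measure, restricted by this condition. Also $G_j(0)\le F(0)<\infty$. By induction,
$$\sum_{j\in J}c_jG_j(s)=\sum_{B\supsetneq A}g_Be^{-c(B)s},\qquad g_B\ge0 .$$

Since $0\le F\le F(0)$, equation (4) shows that $F$ is continuous, and then that it solves
$$F'(t)=-c(A)F(t)-\sum_{B\supsetneq A}g_Be^{-c(B)t}.$$
The assumption on singletons gives $c(B)>c(A)$ for every $B\supsetneq A$. Hence, for some real $a_A$,
$$F(t)=a_Ae^{-c(A)t}+\sum_{B\supsetneq A}\frac{g_B}{c(B)-c(A)}\,e^{-c(B)t}.$$
The coefficients in the sum are nonnegative. So is $a_A=\lim_{t\to\infty}e^{c(A)t}F(t)$, because $F\ge0$. □

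These two lemmas yield the main result.

**Theorem 1.** *Fix a conflict graph, a bidder $v$, and the weights of all other bidders. There are a finitely supported distribution $(p_\rho)$ on $[0,\infty)$ and a randomized map $K$, neither depending on the weight $w$ of $v$, such that for every $w>0$ the following procedure generates $W$ with exactly the correct law.*

1. *Draw $\rho$ with probability $p_\rho$.*
2. *Let $v$ fight one duel against $\rho$.*
3. *Apply $K$ to $\rho$ and the result of the duel.*

*Moreover, $v$ belongs to the output exactly when it wins the duel.*

*Proof.* Fix a maximal independent set $S$. Take $A=\Gamma[v]\cap S$, and take $H_j=\Gamma[j]\cap S$ and $c_j=w_j$ for $j\ne v$. Each $u\in S\setminus A$ differs from $v$ and has $H_u=\{u\}$.

In (2), write $x_A=z+t\mathbf 1$ with $t=\min_Ax$. Lebesgue measure becomes $dt\,\nu(dz)$, where $\nu$ is the sum of the Lebesgue measures on the faces $\{z_a=0\}$, $a\in A$. When $|A|=1$, this is a unit mass at zero. We obtain
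$$\Pr[W=S]=w^{\mathbb 1[v\in S]}\Big(\prod_{u\in S\setminus\{v\}}w_u\Big)\int_0^\infty e^{-wt}F(t)\,dt,$$
with $F$ as in (3) and independent of $w$.

The integrand of $F(0)$ is at most $\prod_{u\in S\setminus\{v\}}e^{-w_ux_u}$. If $v\in S$, then $A=\{v\}$ and $x_v$ is fixed at zero. So $F(0)<\infty$ in either case, and Lemma 2 gives a finite sum
$$\Pr[W=S]=w^{\mathbb 1[v\in S]}\sum_\rho\frac{a_\rho(S)}{w+\rho},\qquad \rho\ge0,\quad a_\rho(S)\ge0. \tag{5}$$

Set $p_\rho=\sum_{S\ni v}a_\rho(S)$ and $\bar p_\rho=\sum_{S\not\ni v}a_\rho(S)$. Summing (5) over $S$ gives, for all $w>0$,
$$1=\sum_\rho p_\rho+\sum_\rho\frac{\bar p_\rho-\rho p_\rho}{w+\rho}.$$
Uniqueness of partial fractions implies $\sum_\rho p_\rho=1$ and $\bar p_\rho=\rho p_\rho$. In particular, all $a_\rho(S)$ vanish when $p_\rho=0$.

After a win against $\rho$, let $K$ output $S\ni v$ with probability $a_\rho(S)/p_\rho$. After a loss, which requires $\rho>0$, let it output $S\not\ni v$ with probability $a_\rho(S)/(\rho p_\rho)$. Both are probability distributions, and the resulting law is (5). □

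No further restriction on $(p_\rho)$ holds in the limit. Given $\rho_1,\dots,\rho_m>0$ with positive probabilities $p_1,\dots,p_m$, join $v$ to bidders $u_j$ of weight $\rho_j$. Add a clique of bidders $z_j$ of weight $Mp_j$, and join $z_j$ to every $u_i$ with $i\ne j$. As $M\to\infty$, bidder $z_j$ is served first with probability tending to $p_j$. Only $v$ and $u_j$ then remain, and $W$ reveals both $j$ and the result of their duel.

### C. Analysis of PASS

*1) Differential Privacy*

**Theorem 2.** *For any two weights of $v$ and any $f$-divergence between the resulting laws of $W$, the supremum over all graphs and other weights equals the supremum over single edges. On every graph, $W$ is $(\varepsilon,\delta(\varepsilon))$-private for $0\le\varepsilon\le\eta$, where*
$$\delta(\varepsilon)=\frac{(e^{\eta/2}-e^{\varepsilon/2})^2}{e^\eta-1}. \tag{6}$$
*No smaller value is valid for all graphs and weights. In particular, the winner set of PASS is $(\varepsilon'\Delta,0)$-private, and this constant is the best possible over instances of PASS.*

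*Proof.* By Theorem 1, $W$ is a post-processing of $\rho$ and the duel. Its divergence is therefore at most the $p$-average of the divergences of the duels. A duel with $\rho=0$ has divergence zero, and every other duel is a single edge.

Put $\Lambda=e^\eta$ and $\gamma=e^\varepsilon$. In a duel, the odds of either result change by a factor of at most $\Lambda$. The least valid $\delta$ is given by the $f$-divergence with $f(x)=(x-\gamma)_+$, so its worst-case value is
$$\sup_{x>0}\Big(\frac{\Lambda x}{1+\Lambda x}-\frac{\gamma x}{1+x}\Big).$$
This is zero if $\gamma=\Lambda$. Otherwise the maximum occurs where $\sqrt\Lambda(1+x)=\sqrt\gamma(1+\Lambda x)$. At that point,
$$\frac x{1+x}=\frac{\sqrt\Lambda-\sqrt\gamma}{\sqrt\gamma\,(\Lambda-1)},\qquad \frac{\Lambda x}{1+\Lambda x}=\sqrt{\Lambda\gamma}\,\frac x{1+x},$$
which gives (6).

For tightness within PASS, put $n$ bidders with identical priors in one hexagon of its partition. They form a clique with $|r_j|=1$. Let everyone bid $b_{\min}$, and then let $v$ bid $b_{\max}$. Its winning probability grows by the factor $ne^\eta/(n-1+e^\eta)$, which tends to $e^\eta$. □

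At $\varepsilon=0$, formula (6) bounds the total variation distance by $\tanh(\eta/4)$. Pure $\eta$-privacy alone would give only $\tanh(\eta/2)$.

*2) Repeated Auctions*

We use two facts from [2]. Bounds of the form "$D_\alpha\le\kappa\alpha$ for all $\alpha>1$" add under adaptive composition. Such a bound implies $(\kappa+2\sqrt{\kappa\ln(1/\delta)},\delta)$-privacy.

**Theorem 3.** *On every graph, $W$ satisfies $D_\alpha\le\alpha\eta^2/8$ for all $\alpha>1$. For $0<\delta<1$, the winner sets of $\tau$ adaptively chosen auctions with fresh clocks are together*
$$\Big(\tau\eta^2/8+\eta\sqrt{\tau\ln(1/\delta)/2},\ \delta\Big)\text{-private}.$$

*Proof.* Since $e^{(\alpha-1)D_\alpha}-1$ is an $f$-divergence, it suffices to treat a duel, as in [3]. Let the log-odds be $s$ and $s+h$ with $|h|\le\eta$, and let $\psi(s)=\ln(1+e^s)$. Because $\psi''\le1/4$,
$$(\alpha-1)D_\alpha=\psi(s+\alpha h)-\alpha\psi(s+h)+(\alpha-1)\psi(s)\le\alpha(\alpha-1)h^2/8 .$$
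Now apply the two facts. □

## V. Limits of the Reduction

We turn to three natural extensions of the auction. In each, the leakage is governed by how many other bidders are needed to explain what happened to $v$.

### A. Certificates

Define
$$\Phi_m=\sum_{i=1}^m\ln\frac{i+e^\eta}{i+1}=(e^\eta-1)\ln m+O(1).$$
Here and below, $O(1)$ terms are for fixed $\eta$. To *advance* a set of bidders is to decrease their clocks weakly, keeping their relative order and leaving all other clocks fixed.

**Lemma 3.** *Let $P,P'$ be the clock laws when $v$ has weights $w$ and $\lambda w$, where $1\le\lambda\le e^\eta$. Let $E$ be an event. Assign measurably to each $T\in E$ a certificate $C(T)\ni v$ of at most $m+1$ bidders. Call an operation safe if it keeps every $T\in E$ in $E$ and preserves $C(T)$.*

*(a) Always $P'(E)\le\lambda P(E)$.*

*(b) If dividing the clocks in $C(T)$ by $\lambda$ is safe, then $P'(E)\ge\lambda^{-m}P(E)$.*

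*(c) If every advance of $C(T)$ is safe, $v$ is last in $C(T)$, and the weights have a common range, then $P'(E)\ge e^{-\Phi_m}P(E)$.*

*Proof.* (a) This is the one-sided bound of [8], [9]. The density ratio is $\ell(T)=\lambda e^{-(\lambda-1)wT_v}\le\lambda$.

(b) Let $E_C$ be the part of $E$ with certificate $C$, and let $D$ divide the coordinates in $C$ by $\lambda$. Then $DE_C\subseteq E_C$, and the densities $\pi,\pi'$ satisfy $\pi'(DT)\ge\lambda\pi(T)$. Hence
$$P'(E_C)\ge\lambda^{-|C|}\int_{E_C}\pi'(DT)\,dT\ge\lambda^{-m}P(E_C).$$
Sum over $C$.

(c) Split $E_C$ into parts $E_{C,\sigma}$ according to the order $\sigma$ of $C$. Condition on $C$ being in order $\sigma$ and on the clocks outside $C$. The gaps between consecutive clocks of $C$, starting from zero, are then independent. Both $\ell$ and the indicator of $E_{C,\sigma}$ are nonincreasing in these gaps.

Harris's inequality [10] says that two bounded nonincreasing functions of independent variables are nonnegatively correlated. Therefore $P'(E_{C,\sigma})\ge\mathbb E[\ell\mid\sigma]\,P(E_{C,\sigma})$. Moreover,
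$$\mathbb E[\ell\mid\sigma]=\frac{P'(\sigma)}{P(\sigma)}=\prod_{i=1}^{|C|-1}\frac{w+R_i}{\lambda w+R_i},$$
where $R_i$ is the total weight of the last $i$ members of $C\setminus\{v\}$. Since $R_i\ge i$, $w\ge1$ and $\lambda w\le e^\eta$, the product is at least $e^{-\Phi_m}$. □

**Lemma 4.** *Suppose there are $m+1$ bidders and an observable event $E$ forces $v$ to be last. Suppose that $E$, as a set of clock vectors, has positive measure and does not depend on the weight of $v$. Then the worst-case leakage is at least $m\eta$. If $E$ depends only on the serving order, the leakage is at least $\Phi_m$ for some common-range weights.*

*Proof.* Let $P_w$ be the law when $v$ has weight $w$. We have $0<P_w(E)\le m!\,w^{-m}\prod_{j\ne v}w_j$. If the leakage were at most $\beta\eta$ for every range of $v$, chaining would give $P_{e^{s\eta}}(E)\ge e^{-s\beta\eta}P_1(E)$ for all positive integers $s$. Letting $s\to\infty$ forces $\beta\ge m$.

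For the second claim, give the others weight one. Each order ending in $v$ has probability $\prod_{i=1}^m(w+i)^{-1}$. Compare $w=1$ with $w=e^\eta$. □

For example, publishing the order of the winners on a graph without edges can leak $\Phi_{n-1}$ even with a common range. Withholding the order is thus essential to Section IV.

### B. Cumulative Interference

Transmitters may be compatible in pairs but not all together. Let the feasible sets be any downward-closed family containing all singletons, and accept each bidder whenever feasibility allows. A *circuit* is a minimal infeasible set. Conflict graphs are the families whose circuits all have size two.

**Theorem 4.** *For every such family whose largest circuit has size $g\ge2$, the worst-case leakage of $W$ is exactly $(g-1)\eta$. With a common range it is at most $\max\{\eta,\Phi_{g-1}\}$. Hence the simulation of Theorem 1 exists for all bidders and weights if and only if the family is given by a conflict graph.*

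*Proof.* Let $S$ be feasible. By induction along the serving order, $W=S$ exactly when every $j\notin S$ is last in some circuit contained in $S\cup\{j\}$.

If $v\in S$, take $C=\{v\}$. Every advance of $C$ is safe.

If $v\notin S$, every circuit in $S\cup\{v\}$ contains $v$. Choose the one, $C$, that minimizes $\sum_{j\in C}2^{\operatorname{pos}(j)}$, where $\operatorname{pos}$ is the position in the serving order. Some candidate has $v$ last, so $C$ does too. Advancing $C$ keeps $v$ last in $C$ and otherwise moves only winners, so it preserves $W=S$.

For any other candidate $C'$, the latest member of $C\triangle C'$ lies in $C'\setminus C$. This remains true after the advance, so $C$ is still chosen. Lemma 3 gives both upper bounds.

For the lower bound, choose $v$ in a circuit of size $g$. Give the rest of the circuit weight one, and let all weights outside it tend to zero. The probability that $v$ loses tends to $\prod_{i=1}^{g-1}i/(w+i)$. The ratio of its values at $w$ and $e^\eta w$ tends to $e^{(g-1)\eta}$ as $w\to\infty$.

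The last claim follows because a simulation from one duel implies leakage at most $\eta$. □

### C. Critical Prices

Return to conflict graphs, and let the weight functions be continuous and strictly increasing. For fixed $Z$, a winner remains a winner after raising its bid. Charge each winner the infimum of its winning bids, and charge losers nothing. These *critical prices* make the auction truthful for every $Z$ [13].

**Theorem 5.** *Fix a set $U$ of $q$ bidders, and publish $W$ together with their critical prices. Over all graphs, the worst-case leakage about a bidder $v\notin U$ is exactly $(2q+1)\eta$.*

*Proof.* Let $W=S$ and $u\in S$. Call a neighbor $x$ of $u$ *open for $u$* if no member of $S\setminus\{u\}$ is an earlier neighbor of $x$. In that case $u$ precedes $x$, because $x$ lost. Let $x_u$ be the earliest open neighbor, if one exists.

Rerun the auction without $u$. Until a neighbor of $u$ is accepted, the two runs accept the same bidders apart from $u$. The first neighbor accepted is therefore $x_u$, and $u$ wins exactly when its clock is below $T_{x_u}$. Thus its price is determined by $b_u$ and $T_{x_u}/T_u$. If $x_u$ does not exist, the price is $b_{\min}$.

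Let $C$ consist of the following bidders, where they exist:

- $v$ and its earliest neighbor $a$ in $S\setminus U$;
- each $u\in S\cap U$ and the corresponding $x_u$.

Then $|C|\le2q+2$. Divide the clocks in $C$ by $\lambda\ge1$.

A loser outside $C$ keeps all its earlier winning neighbors, and each $x_u$ keeps $u$. If $v$ lost, it keeps its earlier winning neighbors in $U$. If it had one outside $U$, it keeps $a$. So $W$ is unchanged, and no neighbor becomes newly open for any $u\in S\cap U$.

Nobody overtakes a member of $C$. Each $x_u$ therefore remains the earliest open neighbor of $u$, and $a$ is unchanged. The ratios $T_{x_u}/T_u$ are also preserved. The operation is thus safe for every observable event, and Lemma 3(a,b) gives the upper bound.

For the lower bound, take the path
$$u_1-y_1-u_2-y_2-\cdots-u_q-y_q-u_{q+1}-v,$$
where the members of $U=\{u_1,\dots,u_q\}$ bid $b_{\max}$. Let $E$ be the event that $W=\{u_1,\dots,u_{q+1}\}$ and all published prices exceed $b_{\min}$. It has positive measure, since it contains all clock vectors that increase along the path with successive ratios close enough to one.

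On $E$, each member of $U$ has an open neighbor, and a loser is open for at most one winner. So $y_1$ is open for $u_1$, and inductively $y_i$ is open for $u_i$. This forces $T_{u_i}<T_{y_i}<T_{u_{i+1}}$. Since $v$ loses, it follows $u_{q+1}$ and is last. Apply Lemma 4 with $m=2q+1$. □

In particular, a bidder who sees the winners and its own critical price faces a $3\eta$-private view of any competitor.

### D. Multiple Channels

Zhu and Shin leave the extension to $k$ channels unspecified. One natural choice is *first-fit*: serve the bidders in clock order, and give each the lowest channel that no neighbor holds, if there is one. In a *unit disk graph*, bidders are points in the plane and conflict when their distance is at most one.

**Theorem 6.** *If the first-fit assignment of $k$ channels is published, the worst-case leakage is as follows.*

| Conflict graphs | Arbitrary ranges | Common range |
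|---|---|---|
| All graphs | $(2^k-1)\eta$ | $(e^\eta-1)\,k\ln2+O(1)$ |
| Unit disk graphs | $\Theta(k^3)\,\eta$ | $3(e^\eta-1)\ln k+O(1)$ |

*Proof.* Label each winner by its channel and each loser by $k+1$. A labeling without channel conflicts is produced exactly when every bidder has an earlier neighbor of each lower label.

*Upper bounds.* Start with $C=\{v\}$. Repeatedly add, for each member and each lower label, the member's earliest neighbor with that label. Then $v$ is last in $C$. An advance of $C$ preserves these earliest neighbors and all the required precedences, so it is safe.

By induction, a bidder with label $l$ generates at most $2^{l-1}$ members, counting itself. Thus $|C|\le2^k$. In a unit disk graph, $C$ lies within distance $k$ of $v$. Disks of radius $1/2$ around holders of one channel are disjoint, so comparing areas gives $|C|-1\le k(2k+1)^2$. Apply Lemma 3.

*Lower bound for all graphs.* Let $B_0$ be one vertex. Let $B_j$ be a root whose children are the roots of copies of $B_0,\dots,B_{j-1}$, so that $B_j$ has $2^j$ vertices.

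If the root of a copy of $B_j$ precedes its parent, or has no parent, its label is at most $j+1$. Equality requires its children to precede it and carry the labels $1,\dots,j$, which forces equality for each child. By induction, the root of $B_k$ loses only if it is last. It does lose when every vertex follows its children. Apply Lemma 4 with $m=2^k-1$.

*Lower bound for unit disk graphs.* Let $Q_1,Q_2,\dots$ cycle periodically through the 16 cosets of $4\mathbb Z^2$ in $\mathbb Z^2$. For $1\le l\le k$ and $p\in Q_l$, consider a bidder $(p,l)$ with label $l$ at position $0.35p$. Add $v=(0,k+1)$. No distance equals one, so coincident positions in any finite subset can be separated slightly.

The construction has three properties.

1. Bidders with equal labels do not conflict, because $4\cdot0.35>1$.
2. Every bidder has a neighbor of each lower label, because $0.35\sqrt8<1$.
3. If $p'$ is a lattice neighbor of $p$, then $p'$ is the only point of its coset within range of $p$, because $3\cdot0.35>1$.

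Call a set containing $v$ *closed* if every member has a neighbor of each lower label inside the set. By property 2, a finite closed set exists. Take a minimal one, $X$, as the market. Serving by increasing label produces the stated labeling. Whenever that labeling occurs, the bidders served no later than $v$ form a closed set, so minimality forces $v$ to be last.

It remains to bound $|X|$. Suppose $(p,l)\in X$ and $p'$ is a lattice neighbor of $p$. By property 3, $(p',l')\in X$ for every $l'<l$ with $p'\in Q_{l'}$. If $l>16$, one such $l'$ is at least $l-16$.

Let $h=\lfloor k/32\rfloor$ and $1\le\|p'\|_1\le h$. Following a shortest lattice path from the origin, we find a member of $X$ at a lattice neighbor of $p'$ with label at least $k+1-16(h-1)>16h$. So $X$ has at least $h$ members at $p'$. There are $2h(h+1)$ choices of $p'$, whence $|X|-1\ge2h^3$. Also $|X|-1\ge k$, which covers small $k$. Lemma 4 completes the proof. □

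An alternative is to sell the channels one at a time, using fresh clocks and removing earlier winners. By Theorem 2 and composition, this leaks at most $k\eta$ on every graph. On a clique of $k+1$ bidders, the sole loser is distributed as the last bidder in clock order, so Lemma 4 shows that $k\eta$ is the exact worst case.

## VI. Numerical Results

The following values are evaluations of our formulas for one channel. The experiments in [17] use $\delta=1/4$ and $\eta=\varepsilon/(e\ln(4e))$, with $\varepsilon\in\{0.1,0.5\}$. Entries are rounded up.

| Guarantee | $\varepsilon=0.1$ | $\varepsilon=0.5$ |
|---|---|---|
| Bound (1) from [17] | $(0.0633,\ 0.25)$ | $(0.317,\ 0.25)$ |
| Theorem 2, pure privacy | $(0.0155,\ 0)$ | $(0.0771,\ 0)$ |
| Theorem 2, total variation | $0.0039$ | $0.0193$ |
| Theorem 3, 100 auctions | $(0.41,\ 10^{-6})$ | $(2.11,\ 10^{-6})$ |

Theorem 2 removes $\delta$ from (1) and divides the first parameter by $(e-1)\ln(e/\delta)$. This factor is about $4.1$ at $\delta=1/4$ and about $25$ at $\delta=10^{-6}$.

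The same theorem limits revenue. For bids in $[0,1]$, PASS charges $b\,y(b)-\int_0^by$, where $y$ is the winning probability. By (6), this is at most $\tanh(\eta/4)$. On $n/2$ distant conflicting pairs with independent uniform values, PASS with $\varepsilon=0.1$ therefore earns at most $0.0039n$. Second-price auctions earn $n/6$ in expectation. The guarantee $\mathcal{REV}^*/12-O(\ln n)$ in [17, Theorem 6] thus cannot hold as stated for large $n$. None of our results uses it.

## VII. Conclusion

For one channel and any conflict graph, the unordered winners of the greedy auction can be generated from a single duel involving the protected bidder. This makes the winner set of PASS purely private and determines the worst-case privacy curve over graphs and weights. The reduction can fail under cumulative interference, disclosed critical prices, or first-fit channel assignment, and we have determined the worst-case leakage in each case. The full $(\varepsilon,\delta)$ curves of these three extensions remain open.
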